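# A Sharp Noise Threshold for Recovering Random Regular Networks of Large Degree from the Communicability Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how much noise can be tolerated when the adjacency matrix $\mathbf A$ of a uniformly random $d$-regular network with $n$ nodes is recovered from $\mathbf C=\exp(\mathbf A)+\mathbf N$. The entries of $\mathbf N$ are independent centered Gaussian variables of variance $\sigma^2$. For every sufficiently large fixed $d$ and $n\to\infty$, there is a sharp threshold at

$$\sigma^2\log n=\kappa_d .$$

Below the threshold, an exhaustive least-squares search finds the network exactly with high probability. Above it, any list of $O(n)$ candidate edges contains on average only $o(n)$ true edges. The constant $\kappa_d$ is explicit. Up to a power of $d$, it grows like $e^{4\sqrt d}$ for undirected networks and like $e^{2\sqrt d}$ for directed ones. In contrast, the one-sided Newton iteration with soft-thresholding at a level $\mu\le1/2$ loses its edge-recovering fixed points once $\sigma^2\log n$ exceeds $1/8$ by a fixed amount. An example with directed networks shows that a restriction on $d$ is necessary.

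## 1 Introduction

The exponential of an adjacency matrix $\mathbf A$ is a weighted count of the walks in a network. Its entries are widely used to measure how well two nodes communicate; see Estrada and Hatano [5]. De la Cruz Cabrera, Jin, and Reichel [3] posed the inverse problem of finding the edges from

$$\mathbf C=\exp(\mathbf A)+\mathbf N, \tag{1}$$

where $\mathbf N$ is noise. They analyze a Newton iteration with soft-thresholding (NST). Under a nonsingularity condition, which they verify for directed acyclic graphs, the iteration has a fixed point with the sparsity pattern of $\mathbf A$ when the noise is small enough. The admissible noise level comes from the inverse function theorem and is not explicit. We ask how large it can be made, for this method or for any other.

We answer this question for random regular networks of large degree. Let $\mathcal G_n$ be the set of $n\times n$ zero-one matrices with zero diagonal and all row and column sums equal to $d\ge3$. This is the *directed case*. In the *undirected case*, the matrices must also be symmetric and $nd$ is even. Unless stated otherwise, $\mathbf A$ is uniform on $\mathcal G_n$. The $n^2$ entries of $\mathbf N$ are $N(0,\sigma^2)$ variables, independent of each other and of $\mathbf A$.

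Let $I_k$ denote the modified Bessel functions. Let $\nu$ be the spectral measure of the infinite $d$-regular tree, which has density $d\sqrt{4(d-1)-x^2}/(2\pi(d^2-x^2))$ for $|x|\le2\sqrt{d-1}$; see [11]. Define

$$\kappa_d=\begin{cases}\dfrac1d\left[\displaystyle\int e^{2x}\,\nu(dx)-\Big(\int e^{x}\,\nu(dx)\Big)^2\right]&\text{(undirected)},\\[3mm] \dfrac{I_0(2\sqrt d)-1}{2d}&\text{(directed)}.\end{cases} \tag{2}$$

As $d\to\infty$,

$$\kappa_d\sim\frac{e^{4\sqrt d}}{\sqrt{32\pi}\,d^{7/4}}\quad\text{(undirected)},\qquad \kappa_d\sim\frac{e^{2\sqrt d}}{4\sqrt\pi\,d^{5/4}}\quad\text{(directed)}. \tag{3}$$

We prove that there is an absolute constant $d_0$ such that the following hold for fixed $d\ge d_0$, fixed $\varepsilon\in(0,1)$, and $n\to\infty$.

- If $\sigma^2\log n\le(1-\varepsilon)\kappa_d$, then $\mathbf A$ can be recovered exactly with probability tending to one (Theorem 1).
- If $\sigma^2\log n\ge(1+\varepsilon)\kappa_d$, then a method that proposes $O(n)$ edges finds only a vanishing fraction of the true ones (Theorem 2).

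The threshold is the noise level at which Shannon's bound on the information in $\mathbf C$ meets the entropy of the network. Thus, the matrix exponential encodes these networks at the capacity of the Gaussian channel. For comparison, the NST fixed points of [3] with thresholding level at most $1/2$ disappear when $\sigma^2\log n\ge(1+\varepsilon)/8$ (Theorem 3). Our recovery method is an exhaustive search, and the value of $d_0$ given by the proof is very large.

Yue et al. [15] discuss when a sparse matrix can be identified from its exponential. Sharp recovery thresholds are known for hidden graphs whose edges are observed directly through noise. Ding et al. [4] find separate thresholds for exact and almost exact recovery of nearest neighbor graphs. Gaudio et al. [7] show that a regular graph planted in a random graph has a phase of partial recovery. Hou and Liu [9] obtain a jump from almost exact recovery to no recovery for families of sparse graphs with Gaussian edge weights. In these three models, the law of an observed entry depends only on whether that entry is an edge. In (1), when $d$ is large, nearly all of the signal lies in entries that are not edges.

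The closest general result is due to Niles-Weed and Zadik [12]. It concerns a signal that is uniform on a finite set of unit vectors and is observed in Gaussian noise. They show that the mean squared error has an "all-or-nothing" transition if inner products of independent signals satisfy a certain tail bound. Proposition 5 establishes a bound of that form for matrix exponentials. Such a bound does not give exact recovery, for which we also need Proposition 4. These two counting results are the main new ingredients. We know of no earlier sharp threshold for (1).

Section 2 gathers facts about regular networks. Section 3 treats the least-squares method, and Section 4 gives the matching lower bound. The NST iteration is the subject of Section 5. Section 6 presents an example with small degree, and Section 7 concludes.

## 2 Some properties of regular networks

Unless the limit $d\to\infty$ is mentioned, $d$ is fixed and $n$ is large. The symbols $O$ and $o$ refer to $n\to\infty$ and may depend on $d$. "With high probability" means with probability $1-o(1)$. We write $\langle\cdot,\cdot\rangle$ for the Frobenius inner product and $\|\cdot\|$ for the spectral norm.

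### 2.1 Routes and the matrix exponential

An *arc* is an ordered pair $(u,v)$ with $a_{uv}=1$. An *edge* is an arc in the directed case, and a pair of opposite arcs in the undirected case. Let $m$ be the number of edges, and set

$$(m,q)=(nd/2,\ d-1)\ \text{ (undirected)},\qquad (m,q)=(nd,\ d)\ \text{ (directed)},\qquad \gamma=q^{-1/2}.$$

Distances, balls, and cycles refer to the underlying graph, in which directions are ignored. Two opposite arcs of a directed network form a cycle of length two.

A walk in the underlying graph is *reduced* if it never uses the same edge twice in succession. A *route* is a reduced walk that follows arcs. Exactly $q^{\ell-1}$ routes of length $\ell$ have a given arc in a given position. Hence there are $ndq^{\ell-1}$ routes of length $\ell\ge1$, and each segment of a uniformly random route is again uniform.

Let the entries of $\mathbf A^{(\ell)}$ count the routes of length $\ell$ between pairs of nodes. Then

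$$\exp(\mathbf A)=\sum_{\ell\ge0}c_\ell\,\mathbf A^{(\ell)}, \tag{4}$$

with positive coefficients that do not depend on $\mathbf A$ or $n$. In the directed case, $c_\ell=1/\ell!$.

In the undirected case, put $R=\sqrt q$. The Chebyshev polynomials of the second kind satisfy $R^jU_j(\mathbf A/(2R))=\mathbf A^{(j)}+\mathbf A^{(j-2)}+\cdots$; see [2, Section 1.4]. The classical expansion $e^x=R^{-1}\sum_{j\ge0}(j+1)I_{j+1}(2R)U_j(x/(2R))$ then gives (4) with

$$c_\ell=\sum_{i\ge0}p_{\ell+2i},\qquad p_j=(j+1)I_{j+1}(2R)/R^{j+1}. \tag{5}$$

In both cases, define

$$w_\ell=q^{\ell-1}c_\ell^2,\qquad w=\sum_{\ell\ge1}w_\ell,\qquad \mathbf X(\mathbf A)=\exp(\mathbf A)-c_0\mathbf I,\qquad \mathbf X_M(\mathbf A)=\sum_{\ell=1}^Mc_\ell\mathbf A^{(\ell)}.$$

The rows of $\exp(\mathbf A)$ sum to $e^d$. Therefore, the nonnegative matrix $\mathbf X(\mathbf A)-\mathbf X_M(\mathbf A)$ has row sums

$$\delta_M=\sum_{\ell>M}dq^{\ell-1}c_\ell\to0\qquad(M\to\infty), \tag{6}$$

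and its Frobenius norm is at most $\delta_M\sqrt n$.

PROPOSITION 1. *We have $ndw=2m\kappa_d$. As $d\to\infty$, formula (3) holds and $w_\ell/w\to0$ for each fixed $\ell$. For large $d$, there are integers $L\ge L_0\ge2000$, depending on $d$, such that*

$$\sum_{\ell=L_0}^Lw_\ell\ge\frac w2,\qquad\text{and}\qquad c_\ell\le2\gamma c_{\ell-1},\quad w_\ell\le4w_{\ell-1}\quad\text{for all }\ell\ge L_0. \tag{7}$$

*Proof.* We use $I_k(z)\sim e^z/\sqrt{2\pi z}$ for fixed $k$ and $z\to\infty$.

In the directed case, $dw=I_0(2\sqrt d)-1$ and $w_\ell/w_{\ell-1}=d/\ell^2$. This proves the assertions before (7). Take $L_0=\lceil\sqrt d/2\rceil$, which gives the last two inequalities in (7). The ratios $w_\ell/w_{\ell-1}$ are at least $2$ for $\ell\le L_0+1$. Hence $\sum_{\ell<L_0}w_\ell\le w/4$, and a suitable $L$ exists.

In the undirected case, (4) also holds on the infinite tree. Thus $c_0=\int e^x\,\nu(dx)$ and $c_0^2+dw=\int e^{2x}\,\nu(dx)$, so $w=\kappa_d$. Since $I_{j+1}\le I_j$, formula (5) gives $p_j\le2\gamma p_{j-1}$. Therefore $c_\ell\le2\gamma c_{\ell-1}$ for all $\ell\ge1$, and $c_\ell\sim p_\ell$ as $d\to\infty$.

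The ratio of the density of $\nu$ to the semicircle density on $[-2R,2R]$ tends to one uniformly. Hence

$$\int e^{2x}\,\nu(dx)\sim\frac{I_1(4R)}{2R}\sim\frac{e^{4R}}{\sqrt{32\pi}\,R^{3/2}},\qquad c_0^2\sim\frac{e^{4R}}{4\pi R^3},\qquad w_1\sim\frac{e^{4R}}{\pi R^5}.$$

This yields (3) and $w_\ell/w\le4^{\ell-1}w_1/w\to0$. We may take $L_0=2000$. ■

### 2.2 Typical networks

Let $g=\lfloor\log\log n\rfloor$, and let $\mathbf J$ be the all-ones matrix. The set $\mathcal T_n$ of *typical* networks consists of the $\mathbf A\in\mathcal G_n$ with the following properties.

- (T1) $\|\mathbf A-\frac dn\mathbf J\|\le3\sqrt d$.
- (T2) Every ball of radius $g$ induces a graph with at most one cycle. For all but at most $\sqrt n$ centers, it induces a tree.

We use the known facts

$$\log|\mathcal G_n|=m\log n+O(n),\qquad |\mathcal T_n|=(1-o(1))|\mathcal G_n|. \tag{8}$$

The count and (T2) follow from the pairing model [14], in its bipartite form for directed networks. This model produces an element of $\mathcal G_n$ with probability bounded away from zero. A ball of radius $g$ has $n^{o(1)}$ edges, so it has a cycle with probability at most $n^{-1+o(1)}$ and two cycles with probability at most $n^{-2+o(1)}$.

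For (T1), Friedman [6] proved that all nontrivial eigenvalues of a random $d$-regular graph have modulus at most $2\sqrt{d-1}+o(1)$ with high probability. Brito, Dumitriu, and Harris [1] proved the same bound for the second largest eigenvalue of a random $d$-regular bipartite graph. Conditioning on a zero diagonal gives the directed case.

PROPOSITION 2. *Let $\mathbf A\in\mathcal T_n$.*

*(a) At most two routes of a given length $\ell\le g$ lead from one given node to another.*

*(b) Let $u\ne v$, where $(u,v)$ is not an arc, and let $a,b\ge0$ satisfy $2(a+b)+1\le g$. Consider pairs $(P,Q)$, where $P$ is a route of length $a$ ending at $u$ and $Q$ is a route of length $b$ starting at $v$. For at most $8q^{a+b-1}$ such pairs is there a route of length at most $a+b+1$ from the start of $P$ to the end of $Q$.*

*(c) Let $d$ be large, let $S$ be a set of $\beta m$ edges, and let $j+2\le j'\le\min\{\ell,2000\}$. A uniformly random route of length $\ell$ has edges of $S$ in both positions $j$ and $j'$ with probability at most $\beta(\beta+4\gamma)$.*

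*(d) $\|\mathbf X(\mathbf A)\|_F^2=(1+o(1))ndw$, uniformly on $\mathcal T_n$.*

*Proof.* (a) The routes stay in a ball with at most one cycle. If there is no cycle, the route is unique. Otherwise, the universal cover of the ball is a line with trees attached periodically. At most two lifts of the end node are then at distance $\ell$ from a fixed lift of the start node.

(b) Let $H$ be the union of the reduced walks of length at most $g$ from $u$ to $v$. It has at most one cycle, so its average degree is at most $2$. Every node of $H$ other than $u$ and $v$ has degree at least $2$. Hence the degrees of $u$ and $v$ in $H$ sum to at most $4$.

Let $S$ be a route as in the statement, and let $V$ be the reduction of the walk $P^{-1}SQ^{-1}$. Then $V$ is a nonempty walk in $H$, and $PVQ$ reduces to $S$. If $PVQ$ were reduced, it would equal $S$. Then $V$ would be an arc from $u$ to $v$, which is excluded. So the last edge of $P$ or the first edge of $Q$ belongs to $H$. Each of these at most four possibilities leaves at most $(d/q)q^{a+b-1}\le2q^{a+b-1}$ pairs.

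(c) Put $h=j'-j-1\ge1$. Let the vectors $\mathbf f$ and $\mathbf f'$ count the arcs of $S$ that end and start, respectively, at each node. Each has entry sum $\beta nd$ and squared norm at most $\beta nd^2$. By (T1), the number of routes of length $h+2$ with first and last edge in $S$ is at most

$$\mathbf f^T\mathbf A^h\mathbf f'\le\beta^2nd^{h+2}+(3\sqrt d)^h\beta nd^2\le nd^{h+2}\beta\big(\beta+3/\sqrt d\big).$$

Divide by $ndq^{h+1}$, and use $(d/q)^{h+1}\le1+\gamma/2$ for large $d$.

(d) If the ball about $x$ is a tree, then row $x$ of $\mathbf X_g(\mathbf A)$ has squared norm $d\sum_{\ell=1}^gw_\ell$. The other rows contribute $O(\sqrt n)$ in total. Now apply (6). ■

### 2.3 Marking edges at random

We will count networks by describing each of them through a small, partly random set of its edges. This device is familiar from Sapozhenko's container method [13]. The estimate we need is the standard second moment bound for percolation on a tree; cf. Lyons [10].

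PROPOSITION 3. *Let $q\ge100$. Let $\mathcal F$ be a family of $\rho q^{\ell-1}$ routes of length $\ell$ that have the same arc of an edge $e$ in the same position. Assume that their union has no cycle. Mark each edge independently with probability $\gamma$. With probability at least $\rho/(\rho+3\gamma)$, some route in $\mathcal F$ has all its edges other than $e$ marked.*

*Proof.* Assume $\rho>0$, and let $Z$ count such routes. Since $q\gamma=1/\gamma$, we have $\mathbb EZ=\rho\gamma^{1-\ell}$. Two routes of $\mathcal F$ intersect in a segment that consists of $e$, $a$ edges before it, and $b$ edges after it. A given route has at most $q^{\ell-1-a-b}$ partners of this kind. Therefore

$$\mathbb EZ^2\le(\mathbb EZ)^2+\mathbb EZ\sum_{(a,b)\ne(0,0)}\gamma^{1-\ell+a+b}\le(\mathbb EZ)^2(1+3\gamma/\rho).$$

The claim follows from $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2$. ■

## 3 The least-squares method

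This section studies the estimator

$$\widehat{\mathbf A}=\arg\min_{\mathbf B\in\mathcal T_n}\|\exp(\mathbf B)-\mathbf C\|_F. \tag{9}$$

Subsections 3.1 and 3.2 count the networks that compete with $\mathbf A$. Subsection 3.3 shows that none of them is selected.

### 3.1 Close competitors

PROPOSITION 4. *Let $d$ be large, let $n$ be large in terms of $d$, let $\mathbf A\in\mathcal T_n$, and let $0\le s\le m/200$. At most $n^{s/10}$ matrices $\mathbf B\in\mathcal T_n$ satisfy*

$$\|\exp(\mathbf A)-\exp(\mathbf B)\|_F^2\le2\kappa_ds. \tag{10}$$

*If $s<25$, then $\mathbf B=\mathbf A$ is the only one.*

*Proof.* Fix such a matrix $\mathbf B$. An edge of $\mathbf B$ is *new* if it is not an edge of $\mathbf A$. Let $k$ be the number of new edges. A route of $\mathbf B$ of length $\ell$ is a *shortcut* if no route of $\mathbf A$ of length at most $\ell$ has the same start and end. Let $\omega_\ell$ be the fraction of shortcuts among the routes of $\mathbf B$ of length $\ell$.

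*Step 1: There are few shortcuts.* Suppose that a shortcut of length $\ell\in[L_0-1,L]$ leads from $x$ to $y$. By (6), (7), and Proposition 2(a),

$$\exp(\mathbf A)_{xy}\le2\sum_{j>\ell}c_j+\delta_g\le c_\ell/2 .$$

Let $\Sigma$ be the sum of $c_{|P|}$ over all shortcuts $P$ from $x$ to $y$ whose length $|P|$ is in this range. Then $\exp(\mathbf B)_{xy}\ge\Sigma\ge c_\ell$. The two entries thus differ by at least $\Sigma/2$, and $\Sigma^2\ge\sum_Pc_{|P|}^2$. Summing over $(x,y)$ and using $2\kappa_d=ndw/m$ gives

$$\sum_{\ell=L_0-1}^Lw_\ell\,\omega_\ell\le\frac{4ws}m. \tag{11}$$

*Step 2: $k\le80s$.* Let $(u,v)$ be a new arc and let $L_0\le\ell\le L$. Consider a route of $\mathbf B$ of length $\ell$ that starts with $(u,v)$. Suppose that neither this route nor its final segment of length $\ell-1$ is a shortcut. Its end node is then reached in $\mathbf A$ from $u$ by a route of length at most $\ell$, and from $v$ by a route of some length $b\le\ell-1$.

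At most $2q^{\ell-2}$ nodes arise with $b\le\ell-2$. By Proposition 2(b) with $a=0$, at most $8q^{\ell-2}$ arise with $b=\ell-1$. By Proposition 2(a), there are at most $20q^{\ell-2}\le q^{\ell-1}/2$ such routes. It follows that $k/(2m)\le\omega_\ell+\omega_{\ell-1}$. Multiply by $w_\ell$, sum over $\ell$, and use (7) and (11). This gives $kw/(4m)\le20ws/m$.

*Step 3: Few new edges lie mostly on shortcuts.* Call a new edge *conspicuous* if the following holds for each of its arcs, each $\ell\in[L_0,L]$, and each $j\le\ell$: at least half of the routes of $\mathbf B$ of length $\ell$ with that arc in position $j$ are shortcuts.

Put $K=1000$. Let $S$ be any set of $\beta m$ conspicuous edges with $\beta\le1/(4K)$. For large $d$, we have $\beta+4\gamma\le1/(2K)$. For $i=1,\dots,K$, consider the event that a random route of length $\ell\in[L_0,L]$ is a shortcut and has an edge of $S$ in position $2i-1$. Each event has probability at least $\beta/2$. Bonferroni's inequality and Proposition 2(c) give

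$$\omega_\ell\ge\frac{K\beta}2-\binom K2\frac{\beta}{2K}\ge\frac{K\beta}4 .$$

By (7) and (11), $\beta\le32s/(Km)\le0.16/K$.

If there were more than $m/(4K)$ conspicuous edges, we could choose $S$ with $0.16/K<\beta\le1/(4K)$, a contradiction. So $S$ may consist of all conspicuous edges, and their number is at most $0.032s$.

*Step 4: A small set of seeds.* Let $e$ be a new edge that is not conspicuous. Choose an arc $(u,v)$ of $e$, a length $\ell$, and a position $j$ that witness this. Take the more than $q^{\ell-1}/2$ corresponding routes that are not shortcuts. We discard two groups of them.

First, if the ball of radius $g$ about $u$ in $\mathbf B$ has a cycle, choose an edge $f\ne e$ on it and discard the routes that use $f$. By Proposition 2(a), at most $4q^{\ell-1-i}$ routes use $f$ in position $j+i$, and likewise in position $j-i$. Summing over $i\ge1$ shows that at most $16q^{\ell-2}$ routes are lost.

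Second, discard the routes that have no new edge outside position $j$. By Proposition 2(b), there are at most $8q^{\ell-2}$ of these.

The remaining family $\mathcal F_e$ has at least $q^{\ell-1}/3$ routes, and its union has no cycle. Each of its routes contains a new edge other than $e$.

Mark the edges of $\mathbf B$ independently with probability $\gamma$. Say that $e$ *fails* if no route in $\mathcal F_e$ has all its other edges marked. By Proposition 3, this has probability at most $9\gamma$. Let $T$ be the set of new edges that are conspicuous, are marked, or fail. For large $d$,

$$\mathbb E|T|\le0.032s+10\gamma\cdot80s\le s/25 .$$

Fix a marking with $|T|\le s/25$.

*Step 5: The seeds nearly determine $\mathbf B$.* Let $\mathbf A\cup T$ be the network obtained by adding $T$ to $\mathbf A$. Its underlying graph has degrees at most $4d$.

Let $e\notin T$ be a new edge, and take a route in $\mathcal F_e$ whose other edges are all marked. These edges lie in $\mathbf A\cup T$, and one of them lies in $T$. The route is not a shortcut, so its ends are joined by a route of $\mathbf A$ of length at most $L$. Hence the ends of $e$ are joined in $\mathbf A\cup T$ by a walk of length at most $2L$ that passes through an edge of $T$.

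Thus, both ends of each new edge are within distance $2L$ of a single edge of $T$. By regularity, each edge of $\mathbf A$ that is missing from $\mathbf B$ shares a node with a new edge. Therefore, $\mathbf A$ and $\mathbf B$ agree outside a set of at most $D|T|$ positions. This set is determined by $\mathbf A$ and $T$, and $D$ depends only on $d$.

There are at most $(n^2+1)^{s/25}$ choices for $T$. The number of matrices $\mathbf B$ is therefore at most $\big((n^2+1)2^D\big)^{s/25}\le n^{s/10}$. If $s<25$, then $T$ is empty and $\mathbf B=\mathbf A$. ■

### 3.2 Distant competitors

Define the *overlap* $t(\mathbf A,\mathbf B)$ and the function $\psi$ by

$$t(\mathbf A,\mathbf B)=\frac{\langle\mathbf X(\mathbf A),\mathbf X(\mathbf B)\rangle}{ndw}\ge0,\qquad \psi(t)=\frac{1-t}{1+t}.$$

The function $1-\psi$ is the rate in the criterion of [12].

PROPOSITION 5. *For all large $d$, the following holds for every fixed $t\in[0,0.998]$. The number of pairs $(\mathbf A,\mathbf B)\in\mathcal T_n^2$ with overlap at least $t$ is at most $|\mathcal G_n|\,n^{(\psi(t)+o(1))m}$.*

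*Proof.* The case $t=0$ follows from (8). Let $0<t'<t$. By (6) and Proposition 2(d), there is a fixed $M\ge3$ such that all pairs in question satisfy

$$\langle\mathbf X_M(\mathbf A),\mathbf X_M(\mathbf B)\rangle\ge\tfrac12(t+t')\,ndw .$$

Restrict both matrices to the positions where both are nonzero. By the Cauchy–Schwarz inequality, one of the two restrictions has squared norm at least $\frac12(t+t')ndw$. At the cost of a factor $2$, we count only the pairs for which this holds for $\mathbf B$. Fix $\mathbf A$.

Call a route of $\mathbf B$ of length at most $M$ *matched* if it meets two conditions:

- some route of $\mathbf A$ of length at most $M$ has the same start and end;
- the ball of radius $g$ about its start is a tree in $\mathbf B$.

Let $\theta_\ell$ be the fraction of matched routes among those of length $\ell$. The rows whose balls are not trees contribute $O(\sqrt n)$ to the squared norm. Hence

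$$\sum_{\ell=1}^Mw_\ell\,\theta_\ell\ge t'w. \tag{12}$$

For an edge $e$ of $\mathbf B$, consider the fraction of matched routes among the routes of length $\ell$ with a given arc of $e$ in position $j$. Let $\rho_e$ be its maximum over the arcs of $e$ and all $j\le\ell\le M$. Put

$$h_e=\frac{\rho_e}{\rho_e+3\gamma},\qquad h=\frac1m\sum_eh_e,\qquad r=(1-\gamma)h .$$

We first show that $1-r\le\psi(t')$. Call $e$ *heavy* if $\rho_e\ge\sqrt\gamma$. The fraction $\beta$ of heavy edges is at most $(1+3\sqrt\gamma)h$. Every other edge satisfies $\rho_e\le2\sqrt\gamma\,h_e$, and all edges satisfy $\rho_e\le2h_e$. Split the routes according to whether their first and third edges are both heavy. Proposition 2(c) gives

$$\theta_\ell\le\beta(\beta+4\gamma)+4\sqrt\gamma\,h\quad(\ell\ge3),\qquad \theta_1,\theta_2\le2h .$$

Insert these bounds in (12). We obtain $t'\le r(r+\eta)$, where $\eta$ is an absolute constant times $\sqrt\gamma+(w_1+w_2)/w$. By Proposition 1, $2\eta\le10^{-6}$ for large $d$, independently of $t'$ and $M$.

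Suppose that $1-r>\psi(t')$. Then $1-r>10^{-3}$, and so

$$(r+\eta)(2-r)\le1-(1-r)^2+2\eta\le1 .$$

Hence $t'\le r/(2-r)$, which is equivalent to $1-r\le\psi(t')$. This contradiction proves the claim.

Now mark the edges of $\mathbf B$ independently with probability $\gamma$. Call an edge *redundant* if it is unmarked and lies on a matched route whose other edges are all marked. The matched routes through one arc lie within distance $2M\le g$ of the start of any one of them, so their union has no cycle. By Proposition 3, $e$ is redundant with probability at least $(1-\gamma)h_e$. Some marking therefore has at least $rm$ redundant edges.

For this marking, let $T$ be the set of edges that are not redundant. It contains all marked edges, and $|T|\le\psi(t')m$. To specify $T$, choose one arc for each of its edges, and list the resulting out-degrees and the heads of the arcs. This leaves at most $(d+1)^nn^{\psi(t')m}$ choices.

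The ends of each redundant edge are within distance $2M$ in $\mathbf A\cup T$. There are $O(n)$ such pairs of nodes, so $T$ has at most $2^{O(n)}$ completions to $\mathbf B$. The number of matrices $\mathbf B$ is thus at most $n^{(\psi(t')+o(1))m}$. Since $t'<t$ was arbitrary, the proposition follows. ■

### 3.3 Exact recovery

Let $d_0$ be an absolute constant such that all the preceding statements about large $d$ hold for $d\ge d_0$.

THEOREM 1. *Fix $d\ge d_0$ and $\varepsilon\in(0,1)$. In both the directed and the undirected case, if $\sigma^2\log n\le(1-\varepsilon)\kappa_d$, then the estimator (9) equals $\mathbf A$ with high probability.*

*Proof.* By (8), we may restrict attention to $\mathbf A\in\mathcal T_n$. For $\mathbf B\in\mathcal T_n$, write $\mathbf D=\exp(\mathbf B)-\exp(\mathbf A)$ and $\|\mathbf D\|_F^2=2\kappa_ds$. An error requires some $\mathbf B\ne\mathbf A$ with

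$$\langle\mathbf N,\mathbf D\rangle\ge\tfrac12\|\mathbf D\|_F^2. \tag{13}$$

For given $\mathbf A$ and $\mathbf B$, this has probability at most $\exp(-\|\mathbf D\|_F^2/(8\sigma^2))\le n^{-s/4}$. By Proposition 4, the competitors with $s\le m/200$ contribute at most

$$\sum_{i\ge25}n^{(i+1)/10}\,n^{-i/4}=o(1).$$

Next let $s>m/200$, and put $t=t(\mathbf A,\mathbf B)$. Proposition 2(d) gives $s/m=2(1-t)+o(1)$, so $t\le0.998$. Decompose $\mathbf D=\alpha\mathbf X(\mathbf A)+\mathbf D_\perp$, with $\mathbf D_\perp$ orthogonal to $\mathbf X(\mathbf A)$. Then $|\alpha|\le1$ and

$$\|\mathbf D_\perp\|_F^2=(1-t^2+o(1))\,ndw .$$

With high probability, $|\langle\mathbf N,\mathbf X(\mathbf A)\rangle|\le n^{2/3}$, and this event does not involve $\mathbf B$. On this event, (13) implies $\langle\mathbf N,\mathbf D_\perp\rangle\ge(1-t-o(1))ndw$. The latter has probability at most

$$\exp\Big(-(\psi(t)-o(1))\frac{ndw}{2\sigma^2}\Big)\le n^{-((1+\varepsilon)\psi(t)-o(1))m},$$

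uniformly in $\mathbf A$ and $\mathbf B$.

Divide $[0,0.998]$ into finitely many intervals $[t_i,t_{i+1}]$ with $(1+\varepsilon)\psi(t_{i+1})>\psi(t_i)$. By Proposition 5, the expected number of competitors with overlap in the $i$th interval is at most $n^{(\psi(t_i)+o(1))m}$. Hence each interval contributes $o(1)$. ■

## 4 A lower bound for all methods

Part (a) below is the usual strong converse from channel coding. Part (b) follows from Theorem 1 through the relation between mutual information and mean squared error, an approach also used in [9, 12].

THEOREM 2. *Fix $d\ge3$ and $\varepsilon>0$, and let $\sigma^2\log n\ge(1+\varepsilon)\kappa_d$. Let $\widetilde{\mathbf A}$ be any estimator computed from $\mathbf C$, in the directed or the undirected case.*

*(a) We have $\mathbb P(\widetilde{\mathbf A}=\mathbf A)\to0$.*

*(b) If $d\ge d_0$ and $\widetilde{\mathbf A}$ is a zero-one matrix with $O(n)$ ones, then $\mathbb E\langle\widetilde{\mathbf A},\mathbf A\rangle=o(n)$.*

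*Proof.* Write $\mathbf X=\mathbf X(\mathbf A)$. Observing $\mathbf C$ is equivalent to observing $\mathbf X+\mathbf N$.

(a) Let $\mathbb Q$ be the law of $\mathbf N$. Given $\mathbf A$, the log-likelihood ratio of the observation relative to $\mathbb Q$ is Gaussian. Its mean is $\|\mathbf X\|_F^2/(2\sigma^2)$, and its variance is twice the mean. By (8) and Proposition 2(d), it is with high probability at most $\tau=m\log n/(1+\varepsilon/2)$. A change of measure gives

$$\mathbb P(\widetilde{\mathbf A}=\mathbf A)\le o(1)+\frac{e^\tau}{|\mathcal G_n|}\sum_{\mathbf B\in\mathcal G_n}\mathbb Q(\widetilde{\mathbf A}=\mathbf B)\le o(1)+\frac{e^\tau}{|\mathcal G_n|}=o(1).$$

(b) Regard $u=1/\sigma^2$ as a variable. Let $\mathcal I(u)$ be the mutual information of $\mathbf A$ and $\mathbf C$, and let $G(u)=\mathbb E\|\mathbb E[\mathbf X\mid\mathbf C]\|_F^2$. The function $G$ is nonnegative and nondecreasing. The I-MMSE identity of Guo, Shamai, and Verdú [8] states that

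$$\mathcal I(u)=\frac12\int_0^u\big(\mathbb E\|\mathbf X\|_F^2-G(v)\big)\,dv .$$

Since $\|\mathbf X\|_F^2\le ne^{2d}$ always holds, (8) and Proposition 2(d) give $\mathbb E\|\mathbf X\|_F^2=(1+o(1))ndw$.

Put $u_*=(\log n)/\kappa_d$, so that $u_*ndw=2m\log n$, and fix $\zeta>0$. Theorem 1 and Fano's inequality give $\mathcal I((1+\zeta)u_*)\ge(1-o(1))m\log n$. With $u_0=u_*/(1+\varepsilon)$, we obtain

$$(u_*-u_0)\,G(u_0)\le\int_0^{(1+\zeta)u_*}G(v)\,dv\le(\zeta+o(1))\,u_*ndw .$$

As $\zeta$ is arbitrary, $G(u_0)=o(n)$. Finally, $\mathbf X\ge c_1\mathbf A$ entrywise, and the actual noise level satisfies $1/\sigma^2\le u_0$. Therefore

$$c_1\,\mathbb E\langle\widetilde{\mathbf A},\mathbf A\rangle\le\mathbb E\big\langle\widetilde{\mathbf A},\mathbb E[\mathbf X\mid\mathbf C]\big\rangle\le\big(\mathbb E\|\widetilde{\mathbf A}\|_F^2\;G(u_0)\big)^{1/2}=o(n).\qquad■$$

## 5 The Newton method

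The iteration analyzed in [3, Section 3.2] is

$$\mathbf A_{k+1}=\mathbf S_\mu\big(\mathbf A_k-\mathbf I+\exp(-\mathbf A_k)\mathbf C\big), \tag{14}$$

where $\mathbf S_\mu$ replaces each entry $x$ by $\operatorname{sign}(x)\max\{|x|-\mu,0\}$. The fixed points constructed there have $0<\mu\le1/2$, vanish off the edges, and have entries in $(1-2\mu,1)$ on the edges. The next result limits the noise under which such fixed points can exist. It applies to all networks of bounded degree, including acyclic ones.

THEOREM 3. *Fix $d$ and $\varepsilon>0$. Let $\mathbf A$ be any adjacency matrix with zero diagonal and row sums at most $d$, and let $\sigma^2\log n\ge(1+\varepsilon)/8$. With high probability, uniformly in $\mathbf A$, there is no $\mu\in(0,1/2]$ for which (14) has a fixed point $\mathbf F=[f_{ij}]$ with $|f_{ij}|\le a_{ij}$ for all $i,j$.*

*Proof.* Put $\lambda=\sigma\sqrt{2\log n}\ge\frac12\sqrt{1+\varepsilon}$. Fix $\zeta>0$ so small that $(1-6\zeta)\lambda-\zeta>1/2$. Fix $r$ with $\sum_{k>r}d^k/k!\le\zeta$.

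Let $S_i$ be the set of nodes that can be reached from $i$ along at most $r$ arcs. Its size is $O(1)$. Choose a set $\mathcal Y_i$ of $O(1)$ Euclidean unit vectors supported on $S_i$ that approximates every such unit vector to within $\zeta$ in the $1$-norm.

For $\mathbf y\in\mathcal Y_i$, the entries of $\mathbf y^T\mathbf N$ are independent $N(0,\sigma^2)$ variables. Each exceeds $(1-\zeta)\lambda$ with probability at least $n^{\zeta-1}$. By the Chernoff and union bounds, the following hold with high probability:

- for every $i$ and every $\mathbf y\in\mathcal Y_i$, at least $n^\zeta/2$ entries of $\mathbf y^T\mathbf N$ exceed $(1-\zeta)\lambda$;
- all entries of $\mathbf N$ have modulus at most $2\lambda$.

Assume these events, and let $|f_{ij}|\le a_{ij}$. The trace of $\mathbf F$ is zero, so $\det\exp(-\mathbf F)=1$. By Hadamard's inequality, some row $\mathbf v^T$ of $\exp(-\mathbf F)$, say row $i$, has Euclidean norm at least one.

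Truncating the exponential series gives $\mathbf v=\mathbf v'+\mathbf v''$, where $\mathbf v'$ is supported on $S_i$ and $\|\mathbf v''\|_1\le\zeta$. In particular, $\|\mathbf v'\|_2\ge1-\zeta$. Approximate $\mathbf v'/\|\mathbf v'\|_2$ by an element of $\mathcal Y_i$. We find at least $n^\zeta/2$ indices $j$ with

$$(\mathbf v^T\mathbf N)_j\ge(1-\zeta)(1-3\zeta)\lambda-2\zeta\lambda\ge(1-6\zeta)\lambda .$$

The entries of $\mathbf v^T\exp(\mathbf A)$ have absolute sum at most $e^{2d}$, so only $O(1)$ of them exceed $\zeta$ in modulus. Hence some $j\ne i$ with $a_{ij}=0$ satisfies $(\exp(-\mathbf F)\mathbf C)_{ij}>1/2\ge\mu$. One step of (14) from $\mathbf F$ makes the $(i,j)$ entry nonzero, whereas $f_{ij}=0$. ■

REMARK 1. For random regular networks with $d\ge d_0$, the optimal noise variance therefore exceeds the variance that these fixed points can tolerate by a factor of at least $8\kappa_d$, asymptotically. Theorem 3 concerns (14) only. It does not cover the rescaled variants with line search used in the experiments of [3].

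## 6 An example with small degree

The following result shows that the hypothesis $d\ge d_0$ cannot be dropped from Theorem 1.

PROPOSITION 6. *In the directed case with $d=3$, we have $\kappa_3>1$. Nevertheless, if $\sigma^2\log n=0.9$, then every estimator differs from $\mathbf A$ with high probability.*

*Proof.* Here $w_\ell=3^{\ell-1}/(\ell!)^2$. Thus $\kappa_3=w/2>(1+\frac34+\frac14)/2=1$, and $W=\sum_\ell\ell w_\ell<3.5$. Choose $\theta$ with $W/2<\theta<\sqrt{0.9W}$.

Let $\mathbf A\in\mathcal T_n$. Greedily select $n^{1-o(1)}$ arcs such that the balls of radius $g$ about their tails are disjoint trees. For selected arcs $e$ and $f$, possibly equal, define a matrix $\mathbf Y_{ef}$ as follows. Its $(x,y)$ entry is $1/(a+b+1)!$ if a route of length $a$ leads from $x$ to the tail of $e$, a route of length $b$ leads from the head of $f$ to $y$, and $a+b+1\le g$. Its other entries are zero. These matrices have disjoint supports and squared Frobenius norm $W-o(1)$.

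For $e\ne f$, let $\mathbf B\in\mathcal G_n$ arise by exchanging the heads of $e$ and $f$. By (4),

$$\exp(\mathbf B)-\exp(\mathbf A)=\mathbf Y_{ef}+\mathbf Y_{fe}-\mathbf Y_{ee}-\mathbf Y_{ff}+\mathbf E .$$

The entries of $\mathbf E$ have absolute sum at most $4\sum_{\ell>g}\ell\,3^{\ell-1}/\ell!=o(1)$. With high probability, all entries of $\mathbf N$ are $O(1)$, and then $\langle\mathbf N,\mathbf E\rangle=o(1)$ for all pairs.

The variables $Z_{ef}=\langle\mathbf N,\mathbf Y_{ef}\rangle$ are independent centered Gaussians of variance $(0.9W-o(1))/\log n$. Each exceeds $\theta$ with probability at least $n^{-1/2+\zeta}$, for some fixed $\zeta>0$. With high probability, at least $\sqrt n$ selected arcs therefore have $Z_{ee}<-\theta$. Again with high probability, two of these arcs satisfy $Z_{ef},Z_{fe}>\theta$.

For this pair, the left side of (13) is at least $4\theta-o(1)$, while the right side is $2W+o(1)$. So $\mathbf B$ has strictly larger likelihood than $\mathbf A$. Under the uniform prior, the maximum likelihood estimator over $\mathcal G_n$ has the largest probability of success among all estimators. The proposition follows. ■

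## 7 Conclusion

For random regular networks of large fixed degree and Gaussian noise, recovery from the communicability matrix changes from exact to impossible at $\sigma^2\log n=\kappa_d$. No method improves on this constant. The fixed points of the NST iteration (14) fall short of it by a factor that is exponential in $\sqrt d$.

We have not determined the smallest admissible $d_0$, or the thresholds for smaller degrees. It also remains open whether the threshold can be reached in polynomial time.

## References

[1] G. Brito, I. Dumitriu, and K. D. Harris, *Spectral gap in random bipartite biregular graphs and applications*, Combin. Probab. Comput., 31 (2022), pp. 229–267.

[2] G. Davidoff, P. Sarnak, and A. Valette, *Elementary Number Theory, Group Theory, and Ramanujan Graphs*, Cambridge University Press, Cambridge, 2003.

[3] O. De la Cruz Cabrera, J. Jin, and L. Reichel, *Sparse approximation of complex networks*.

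[4] J. Ding, Y. Wu, J. Xu, and D. Yang, *Consistent recovery threshold of hidden nearest neighbor graphs*, arXiv:1911.08004, 2019.

[5] E. Estrada and N. Hatano, *Communicability in complex networks*, Phys. Rev. E, 77 (2008), Art. 036111.

[6] J. Friedman, *A proof of Alon's second eigenvalue conjecture and related problems*, Mem. Amer. Math. Soc., 195 (2008), no. 910.

[7] J. Gaudio, C. Sandon, J. Xu, and D. Yang, *Phase transitions in planted k-factor recovery*, arXiv:2503.08984, 2025.

[8] D. Guo, S. Shamai, and S. Verdú, *Mutual information and minimum mean-square error in Gaussian channels*, IEEE Trans. Inform. Theory, 51 (2005), pp. 1261–1282.

[9] Z. Hou and J. Liu, *Recovery thresholds for hidden weighted sparse graphs*, arXiv:2606.14335, 2026.

[10] R. Lyons, *Random walks, capacity and percolation on trees*, Ann. Probab., 20 (1992), pp. 2043–2088.

[11] B. D. McKay, *The expected eigenvalue distribution of a large regular graph*, Linear Algebra Appl., 40 (1981), pp. 203–216.

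[12] J. Niles-Weed and I. Zadik, *The all-or-nothing phenomenon in sparse tensor PCA*, arXiv:2007.11138, 2020.

[13] A. A. Sapozhenko, *On the number of connected subsets with given cardinality of the boundary in bipartite graphs*, Metody Diskret. Analiz., 45 (1987), pp. 42–70.

[14] N. C. Wormald, *Models of random regular graphs*, in Surveys in Combinatorics, 1999, Cambridge University Press, Cambridge, 1999, pp. 239–298.

[15] Z. Yue, J. Thunberg, L. Ljung, Y. Yuan, and J. Gonçalves, *System aliasing in dynamic network reconstruction: Issues on low sampling frequencies*, arXiv:1605.08590, 2016.
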